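# Equilibrium Throughput under Learning-Based PUE Attacks: Logarithmic Value Regret and a Square-Root Advantage for the Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary user emulation (PUE) attacker cannot observe the channel it attacks, and a secondary user cannot tell the attacker from a primary user. Dabaghchian et al. bounded the attacker's regret against a fixed reward sequence and asked what equilibrium arises when both sides learn. We answer this question for one attacker, one secondary user, and $K$ channels with independent Bernoulli primary activity. Let $v$ be the value of the one-slot game.

Suppose first that both players start from a common prior whose density is continuous and positive on some open set, and that the secondary user senses one channel per slot. If the attacker can observe one unattacked channel and may skip attacks, the equilibrium throughput over $T$ slots is $T\,\mathbf E v-\Theta(\sqrt T)$. The attacker gains this advantage by learning the game while concealing it.

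Suppose next that the secondary user knows the idle probabilities and the entire past. An attacker with $m\ge1$ observations per slot still limits the throughput to $Tv+O(K^{3/2}m^{-1}\ln T)$ for large $T$. This holds uniformly over all idle probabilities, and the dependence on $K$, $m$ and $T$ is optimal. If the attacker must choose between attacking and observing, the optimal excess is $\Theta(\sqrt T)$ for fixed $K$.

## I. Introduction

Cognitive radio lets a secondary user (SU) transmit on a licensed channel while its primary user (PU) is silent. A PUE attacker imitates the PU during the sensing period, so that the SU gives up an idle channel. The attack also erases the evidence of its own success, because the SU never transmits on the attacked channel.

Dabaghchian, Alipour-Fanid, Zeng, Wang and Auer [1] modeled this as an online learning problem with two schemes. An Attack-OR-Observe (AORO) attacker has regret $\tilde\Theta(T^{2/3})$ against the best fixed channel. An Attack-But-Observe-Another (ABOA) attacker, which watches $m$ other channels, has regret $\tilde O(\sqrt{KT/m})$.

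Their stated purpose was to quantify the damage to the SU's throughput. That damage depends on how the SU reacts, and they left the equilibrium between two learners open. No-regret arguments place the throughput within $\tilde O(\sqrt T)$ of $Tv$. They do not tell us whether a deviation of this size occurs, or whom it favors.

For one SU and independent Bernoulli PU activity, our main contributions are the following.

- **Value regret with no gap assumption.** We propose VOLA, the *Value-Oriented Learning Algorithm*. It holds every SU to expected throughput $Tv+\frac{K^{3/2}}m(18\ln(1+T)+4K)$, for all idle probabilities (Theorem 1).
- **The worth of an observation.** Against an SU that knows the idle probabilities and the past, the leading term of this excess is optimal up to an absolute constant. For AORO the optimal excess has order $\sqrt T$ (Theorems 2 and 3). So the first observation gives an exponential improvement, and further ones give a factor $1/m$.
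- **The equilibrium of two learners.** We propose DELA, the *Decoy Learning Algorithm*. With one observation per slot, it holds every single-channel-sensing SU $\Omega(\sqrt T)$ *below* $Tv$, on average over the prior. The prior need only have a continuous positive density on some open set. This order is optimal (Theorem 4).

The last result requires the attacker to build an information advantage from none. Its estimation errors can be exploited by the SU, and correcting them reveals the game to the SU. DELA controls both effects.

Section II reviews related work and Section III gives the model. Section IV presents the strategies and their analysis. Section V compares the guarantees and Section VI concludes. The lower bounds of Theorem 3 are proved in the Appendix.

## II. Related Work

### A. PUE Attacks in Cognitive Radio Networks

Li and Han [2] solved the one-slot game with known statistics and studied bandit defenses for unknown statistics. Wang and Liu [3] showed that two no-regret learners in hide-and-seek approach equilibrium. Our observation model and the idea of sampling the observed channels uniformly come from [1].

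### B. Learning in Unknown Zero-Sum Games

O'Donoghue et al. [4] obtained $\tilde O(\sqrt T)$ regret relative to the value of an unknown matrix game. Maiti et al. [5] obtained polylogarithmic regret with full noisy feedback, and for $2\times2$ games with bandit feedback. Zhang [6] extended the bandit result to all finite games. Ito et al. [7] treat a pure-strategy benchmark.

The polylogarithmic bounds of [5], [6] are instance-dependent and assume that the opponent's action is observed. Theorem 1 is uniform over all PUE games, including degenerate ones, and the attacker sees the SU only occasionally. Reacting to the opponent with steps of order $1/t$ is an idea of [5]. Our potential argument adapts the analysis of strongly convex gradient descent [8].

### C. Repeated Games with Incomplete Information

A player who is *given* private information can earn a rent of order $\sqrt T$ [9], [10]. Gensbittel [11] also lets the less informed player learn from outside signals. In Theorem 4, neither player starts with private information, and neither sees the other's history. DELA's steering rule is a smoothed form of Blackwell approachability [12]. The SU in our lower bound is modeled on Kyle's insider [13].

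## III. System Model and Problem Formulation

There are $K\ge2$ channels and $T$ slots. The horizon $T$ is known.

### A. Primary User

Let $Z_t(j)=1$ if channel $j$ is idle in slot $t$. These variables are independent Bernoulli with means $\mu_j\in(0,1]$.

### B. Secondary User

The SU senses one channel $Y_t$. If $I_t$ is the attacked channel, its throughput in the slot is
$$B_t=Z_t(Y_t)\,\mathbb 1[Y_t\ne I_t].$$
A *learning* SU sees only its own pairs $(Y_t,B_t)$. An *informed* SU knows $\mu$ and everything that happened before the current slot, including the attacker's observations. Either may know the attacker's strategy.

### C. Attacker

The attacker does not know $\mu$. Simultaneously with the SU, it chooses $I_t\in\{0,1,\dots,K\}$, where $0$ means no attack. It also chooses a set $O_t$ of unattacked channels. For $j\in O_t$ it detects a PU, the SU, or nothing. That is, it learns $Z_t(j)$ and $x_t(j)=Z_t(j)\mathbb 1[Y_t=j]$.

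An ABOA attacker has $|O_t|\le m$, where $1\le m\le K-1$. An AORO attacker, denoted by $m=0$, may observe one channel if $I_t=0$ and none otherwise.

### D. Problem Formulation

Let $v(\mu)>0$ be the unique solution of $\sum_j(1-v/\mu_j)_+=1$. Define
$$S=\{j:\mu_j>v\},\qquad r_j(\mu)=\min\{1,v/\mu_j\},\qquad y_j(\mu)=\frac{r_j(\mu)\,\mathbb 1[j\in S]}{|S|-1}.\tag{1}$$
Then $|S|\ge2$ and $y(\mu)$ is a probability vector. Attacking $j$ with probability $1-r_j$ limits the success probability on every channel to $v$. Since $y_j\mu_j=v/(|S|-1)$ on $S$, playing $y$ earns at least $v$ against every attack. So $v$ is the one-slot value. Its defining equation also gives
$$\sum_{j\in S'}\frac1{\mu_j}\ge\frac{|S'|-1}{v(\mu)}\qquad\text{for every set }S'.\tag{2}$$

The *value regret* of an attacking strategy is
$$R_T=\sup_{\mu}\ \sup_{\text{informed SU}}\Big\{\mathbf E\sum_{t=1}^TB_t-Tv(\mu)\Big\}.$$

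In the *two-learner game*, $\mu$ is drawn from a commonly known prior $\nu$ and shown to neither player. A learning SU maximizes $\mathbf E\sum_tB_t$ and the attacker minimizes it. Both have finitely many pure strategies, so this game has a value $V_T(\nu)$.

## IV. Online Learning-Based Attacking Strategies

### A. Attacking Strategy 1: VOLA Learning Algorithm

VOLA plays the equilibrium of a surrogate vector $\theta\in[0,\infty)^K$. It raises $\theta_j$ when channel $j$ is idle more often than predicted, and also when the SU uses it more often than predicted.

If $\theta$ has at least two positive entries, apply (1) to them and set $r_j=1$, $y_j=0$ elsewhere. Otherwise set $v=0$ and $y=0$, with $r_j=0$ at one largest entry and $r_j=1$ elsewhere.

---

**Algorithm 1: VOLA**

**Parameters:** $\lambda=K^{-1/2}$, $q=m/K$, $A_0=8\sqrt K$.

**Initialization:** $\theta_1=0$ and $A_{0j}=A_0$.

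**For each** $t=1,\dots,T$:

1. Set $r_t=r(\theta_t)$ and $A_{tj}=A_{t-1,j}+\lambda q\,r_{tj}$.
2. Attack channel $j$ with probability $1-r_{tj}$.
3. Independently draw a uniform set of $m$ channels. Remove $I_t$ from it to obtain $O_t$.
4. For $j\in O_t$, set $\theta_{t+1,j}=\theta_{tj}+g_{tj}/A_{tj}$, where
$$g_{tj}=x_t(j)-y_j(\theta_t)\theta_{tj}+\lambda\big(Z_t(j)-\theta_{tj}\big).$$
Leave the other entries unchanged.

---

The entries stay nonnegative because $A_{tj}\ge2\ge y_j+\lambda$.

**Theorem 1.** *For all $K\ge2$, $1\le m\le K-1$ and $T\ge1$, VOLA satisfies*
$$R_T\le\frac{K^{3/2}}m\big(18\ln(1+T)+4K\big).$$

*Proof of Theorem 1.* Condition on the past and drop the index $t$. Let $h$ be the distribution of $Y_t$, and put $y=y(\theta)$ and $\varepsilon=\theta-\mu$. The regret in this slot is $D=\sum_jh_j\mu_jr_j-v(\mu)$. We first show that
$$D\le-\sum_j\frac{r_j\varepsilon_j}{\mu_j}(h_j\mu_j-y_j\theta_j).\tag{3}$$
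The right side equals
$$\sum_jh_j\mu_jr_j-\sum_jh_jr_j\theta_j-\sum_jy_jr_j\theta_j+\sum_j\frac{y_jr_j\theta_j^2}{\mu_j}.$$
Each middle sum is at most $v(\theta)$. By (1) and (2), the last sum is at least $v(\theta)^2/v(\mu)$. Both statements also hold when $v(\theta)=0$. Now (3) follows from $v(\theta)^2/v(\mu)-2v(\theta)\ge-v(\mu)$.

Define the potential
$$\Phi_t=\sum_j\frac{A_{t-1,j}(\theta_{tj}-\mu_j)^2}{2\mu_j}.$$
Channel $j$ is updated with probability $qr_j$, independently of $(Y_t,Z_t)$. Also $\mathbf Eg_j=h_j\mu_j-y_j\theta_j-\lambda\varepsilon_j$. Expanding the square and using (3),
$$D+\frac{\mathbf E[\Phi_{t+1}-\Phi_t]}q\le\sum_j\frac{r_j}{2\mu_j}\Big(\frac{\mathbf Eg_j^2}{A_{tj}}-\lambda\varepsilon_j^2\Big).$$
The variable $g_j$ is a difference of two nonnegative terms, and $\theta_j^2\le2\mu_j+2\varepsilon_j^2$. Therefore
$$\mathbf Eg_j^2\le\mathbf E\big(x_t(j)+\lambda Z_t(j)\big)^2+(y_j+\lambda)^2\theta_j^2\le2\mu_j(h_j+2y_j+3\lambda^2)+8\varepsilon_j^2.$$
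Since $A_{tj}\ge8/\lambda$, the terms in $\varepsilon_j^2$ have nonpositive sum. Moreover $\sum_j(h_j+2y_j+3\lambda^2)\le6$. Summing over $t$ gives
$$\mathbf E\sum_tD_t\le\frac{\mathbf E\Phi_1}q+6\,\mathbf E\sum_t\max_j\frac{r_{tj}}{A_{tj}}.\tag{4}$$

It remains to handle a channel that is attacked so often that it is rarely observed. Let $G_{tj}=\sum_{\tau\le t}r_{\tau j}$ and $G_t=\min_jG_{tj}$. Then $A_{tj}\ge\lambda q(1+G_{tj})$. Because $\sum_j(t-G_{tj})=t$, all channels except one minimizer have $G_{tj}\ge t/2$. That minimizer has $r_{tj}\le G_t-G_{t-1}$. Hence
$$\sum_t\max_j\frac{r_{tj}}{A_{tj}}\le\frac1{\lambda q}\sum_t\Big(\frac2{2+t}+\frac{G_t-G_{t-1}}{1+G_t}\Big)\le\frac{3\ln(1+T)}{\lambda q}.$$
Substituting this and $\Phi_1\le4K^{3/2}$ into (4) proves the theorem. ∎

### B. Extension to an Attacker with No Observation Capability

**Theorem 2.** *For $T\ge16K^{5/2}$, there is an AORO strategy with $R_T\le8K^{3/4}\sqrt T$.*

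*Proof of Theorem 2.* Let $n=\lceil2K^{-1/4}\sqrt T\rceil$, so that $n\ge8K$ and $nK\le T$. Observe every channel $n$ times, and let $\theta_1$ be the vector of empirical idle frequencies. Then run VOLA with $q=n/T$ and $A_0=\lambda n\ge8/\lambda$, modified as follows.

With probability $Kq$, cancel the attack drawn in Step 2 and observe a uniformly random channel. Use that observation unless the channel is the one drawn in Step 2. In all other slots, observe nothing.

Channel $j$ is again updated with probability $qr_{tj}$, so (4) applies, now with $\mathbf E\Phi_1\le\sqrt K/2$. The initial slots and the cancelled attacks each cost at most $nK$. Thus
$$R_T\le2nK+6.5\sqrt K\,T/n\le8K^{3/4}\sqrt T.\qquad∎$$

**Theorem 3.** *There is a constant $C_K$, depending only on $K$, such that every attacking strategy satisfies*
$$R_T\ge\frac{K^{3/2}}{63\,m}\ln T-C_K\quad(1\le m\le K-1),\qquad R_T\ge\frac{K^{1/4}}7\sqrt T-C_K\quad(m=0).$$

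The proof is in the Appendix.

### C. Attacking Strategy 2: DELA Learning Algorithm

**Theorem 4.** *Let $1\le m\le K-1$, and let $\nu$ have a continuous positive density on some nonempty open subset of $(0,1)^K$. There is a constant $c=c(K,\nu)>0$ such that, for all sufficiently large $T$,*
$$-4\sqrt{KT}-1\ \le\ V_T(\nu)-T\,\mathbf E_\nu v(\mu)\ \le\ -c\sqrt T.$$

Under the equilibrium attack, every channel in $S$ has success probability $v$. The SU can then learn $v$, but not its own equilibrium strategy $y(\mu)$. DELA preserves this uncertainty while it learns, in three stages:

1. It masks its early estimates by occasionally skipping attacks.
2. It prevents exploitation by steering the SU toward a decoy equilibrium.
3. It penalizes the SU's distance from the true equilibrium, during a final epoch too short for the SU to locate it.

**Local coordinates.** Choose $\mu^0$ in the given open set with $\mu_j^0\ne v(\mu^0)$ for all $j$. This excludes only a null set. Choose a small closed cube $\mathcal Q$ centered at $\mu^0$ inside the open set, on which $S$ is constant and these inequalities remain strict. We write $\frac12\mathcal Q$ and $\frac34\mathcal Q$ for the concentric scaled cubes.

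The functions $v,r,y$ are smooth on $\mathcal Q$. The map $\mu\mapsto(y,v,\mu_{S^c})$ is a smooth change of coordinates, with inverse $\mu_j=v/((|S|-1)y_j)$ on $S$. We regard $y$ as a vector in $\mathbb R^S$. Let $\mathbf 1_j\in\mathbb R^S$ be the $j$th unit vector, with $\mathbf 1_j=0$ for $j\notin S$. Fix a unit vector $d\in\mathbb R^S$ whose entries sum to zero.

**Epochs.** Fix a large integer $L$ and put $\rho=2^{-L/4}$. Epochs are numbered backward in time, from $k_0=\lceil0.6\log_2T\rceil$ down to $0$. Their lengths are
$$n_0=\lfloor T/L^3\rfloor,\qquad n_k=\lfloor2^{-k}(T-n_0)\rfloor\quad(1\le k<k_0).$$
The first epoch takes the remaining $n_{k_0}=\Theta(T^{0.4})$ slots. Put
$$\sigma_k=\sqrt{2^k/T},\qquad\Delta_k=2^{(k-L)_+/4}\sigma_k\quad(k<k_0),\qquad\Psi(N)=\sqrt{|N|^2+T^{3/2}}.$$
Let $\Delta_{k_0}>0$ be a constant such that $r_j(\mu)\exp(\Delta_{k_0})<1$ for all $\mu\in\mathcal Q$ and $j\in S$. Note that $n_k=\Theta(\sigma_k^{-2})$ for $k\ge1$.

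---

**Algorithm 2: DELA with sign $\chi\in\{+1,-1\}$**

**In every slot:** Attack $j$ with probability $1-r_{tj}$, where $r_{tj}=1$ off $S$. Skip the attack with the remaining probability. Independently draw a uniform channel $J_t$, and observe it if $J_t\ne I_t$. Record
$$W_{tj}=K\,\mathbb 1[J_t=j\ne I_t]\,Z_t(j)/r_{tj},\qquad X_t=K\,\mathbb 1[J_t=Y_t]\,B_t\,\mathbf 1_{Y_t}.$$

**For each epoch** $k=k_0,\dots,0$:

1. If $k=k_0$, set $\hat\mu=\mu^0$. Otherwise let $\hat\mu$ be the projection onto $\mathcal Q$ of the average of $W_t$ over epoch $k+1$.
2. Draw a dither $\xi$ uniformly from $[0,\Delta_k]^S$.
3. *Masking ($k>L$).* For $j\in S$, use $r_{tj}=r_j(\hat\mu)\exp(\xi_j)$.
4. *Steering ($k\le L$).* Set the target $\hat z=y(\hat\mu)-\chi\rho d$ if $k\ge1$, and $\hat z=y(\hat\mu)$ if $k=0$. Summing over earlier slots of the epoch, put
$$\hat N_t=\sum_{\tau<t}\Big(\frac{X_\tau}{v(\hat\mu)}-\hat z\Big),\qquad\psi_t=-L\sigma_k\nabla\Psi(\hat N_t).$$
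For $j\in S$, use
$$r_{tj}=\frac{r_j(\hat\mu)\exp(\xi_j+\psi_{tj})}{\sum_iy_i(\hat\mu)\exp(\xi_i+\psi_{ti})}.$$

---

The vector $X_t$ is observable, since it is nonzero only when the attacker sees the SU transmit. For $k<k_0$ we have $\Delta_k\le T^{-0.05}$, and $|\psi_t|\le L\sigma_k$. So for large $T$, all $r_{tj}$ are at most $1$ and bounded away from $0$, and $\sum_j(1-r_{tj})\le1$. The algorithm is therefore feasible. The choice of $\chi$ is specified in the proof of Theorem 4.

Below, $C$ denotes constants independent of $L$ and $T$. The symbols $O_L$ and $o_L$ refer to $T\to\infty$ with $L$ fixed, uniformly in $\mu$ and in the SU's strategy. We write $\|U\|=(\mathbf E|U|^2)^{1/2}$.

For $\mu\in\mathcal Q$, define in each epoch
$$\ell_j=\ln\frac{r_j(\hat\mu)}{r_j(\mu)},\qquad\zeta=\ell+\xi,$$
and in steering epochs let $b_t=\zeta+\psi_t$. The success probability $s_t(j)=\mu_jr_{tj}$ equals $\mu_j$ off $S$. On $S$ it is
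$$s_t(j)=v\exp(\zeta_j)\ \ \text{(masking)},\qquad s_t(j)=\frac{v\exp(b_{tj})}{\sum_iy_i(\mu)\exp(b_{ti})}\ \ \text{(steering)}.\tag{5}$$

In a steering epoch, let $z$ be the target computed from $\mu$ instead of $\hat\mu$. The noiseless versions of $\hat N_t$ and $\psi_t$ are
$$N_t=\sum_{\tau<t}(\mathbf 1_{Y_\tau}-z),\qquad\bar\psi_t=-L\sigma_k\nabla\Psi(N_t).$$
Let $N^{(k)}$ be the same sum over the whole of epoch $k$, and let
$$H=\sum_{k=1}^L\ \sum_{t\in\text{epoch }k}\langle d,\zeta+\bar\psi_t\rangle.$$

**Lemma 1 (throughput).** *For $\mu\in\mathcal Q$ and every SU, Algorithm 2 satisfies, on every sample path,*
$$\sum_{t>n_{k_0}}\Big(\frac{s_t(Y_t)}v-1\Big)\le\Gamma:=-\chi\rho H-\frac L{2\sqrt T}|N^{(0)}|+\mathcal E,$$
*where $\|H\|\le CL\sqrt T$ and $\|\mathcal E\|\le(C\rho^2+o_L(1))\sqrt T$.*

*Proof.* The vectors $W_t-\mu$ are bounded martingale differences. By Azuma's inequality, in each epoch $k<k_0$,
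$$\Pr(|\hat\mu-\mu|>x\sigma_k)\le C\exp(-x^2/C),\qquad|\zeta|\le C(|\hat\mu-\mu|+\Delta_k).\tag{6}$$
By (5), a masking epoch contributes at most $Cn_k|\zeta|$. The total norm of these terms is at most
$$C\sum_{L<k<k_0}n_k\Delta_k\le C2^{-L/2}\sqrt T=C\rho^2\sqrt T.$$

In a steering epoch,
$$s_t(Y_t)/v-1\le\langle\mathbf 1_{Y_t}-y(\mu),b_t\rangle+C|b_t|^2.\tag{7}$$
On $S$ this is Taylor's theorem. Off $S$ it holds because the left side is below a negative constant. The quadratic terms have total norm $O_L(1)$.

Given the past and $Y_t$, the mean of $X_t/v(\hat\mu)$ is
$$\mathbf 1_{Y_t}s_t(Y_t)/v(\hat\mu)=\mathbf 1_{Y_t}+O(|b_t|+|\hat\mu-\mu|).$$
Hence $\|\hat N_t-N_t\|=O_L(\sqrt T)$. The gradient of $\Psi$ is $T^{-3/4}$-Lipschitz, so $\|\psi_t-\bar\psi_t\|=O_L(T^{-3/4})$. Replacing $b_t$ by $\zeta+\bar\psi_t$ in the linear term of (7) thus costs $O_L(T^{1/4})$ in total norm.

The same Lipschitz bound gives, by telescoping $\Psi$,
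$$\sum_t\langle\mathbf 1_{Y_t}-z,\nabla\Psi(N_t)\rangle\ge|N^{(k)}|-CT^{3/4}.$$
Since $|N^{(k)}|\le Cn_k$, it follows that
$$\sum_t\langle\mathbf 1_{Y_t}-z,\zeta+\bar\psi_t\rangle\le-\tfrac12L\sigma_k|N^{(k)}|+Cn_k\big(|\zeta|-\tfrac12L\sigma_k\big)_++O_L(T^{1/4}).$$
By (6), the positive-part terms have total norm at most $C\sqrt T\exp(-L^2/C)\le C\rho^2\sqrt T$. We keep the negative term only for $k=0$.

Finally, $z-y(\mu)$ equals $-\chi\rho d$ for $k\ge1$ and vanishes for $k=0$. This gives the term $-\chi\rho H$, and $\|H\|\le CL\sum_kn_k\sigma_k\le CL\sqrt T$. ∎

For $\bar\mu\in\frac12\mathcal Q$, obtain $\mu^\pm$ by replacing the coordinate $y(\bar\mu)$ with $y(\bar\mu)\pm\rho d$. For large $L$, both points lie in $\frac34\mathcal Q$. In *world $\chi$*, the parameter is $\mu^\chi$ and the attacker uses sign $\chi$. The two worlds have the same $v$, the same $\mu_{S^c}$, and the same decoy $z=y(\bar\mu)$.

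The *transcript* consists of the vectors $\zeta$ of all epochs and all pairs $(Y_t,B_t)$.

**Lemma 2 (concealment).** *For every learning SU, the total variation distance between the transcripts of the two worlds is at most $CL\sqrt\rho+o_L(1)$ before epoch $0$. For the complete transcripts it is at most $CL^{-1/2}+o_L(1)$.*

*Proof.* By conditioning on the SU's random seed, we may assume it is deterministic. We construct laws $\mathbb M^+$ and $\mathbb M^-$, each carrying one transcript and both attackers. Under $\mathbb M^\chi$:

- At the start of an epoch, draw $\zeta$ uniformly from $\ell^\chi+[0,\Delta_k]^S$. If it is outside the other attacker's cube, discard it and *abort*. Otherwise the attackers use the dithers $\zeta-\ell^\pm$.
- In each slot, draw $B_t$ with mean $s_t^\chi(Y_t)$, and draw a common $J_t$. Then draw $(I_t^\pm,Z_t^\pm)$ from a maximal coupling of their conditional laws given $(Y_t,B_t)$ in the respective worlds.

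Under $\mathbb M^\chi$, world $\chi$ evolves as in the real game until an abort. The cubes have equal volume, so the first step has the same kernel under both laws. Thus the laws differ only in the means of the bits $B_t$. The distance to be bounded is at most
$$\mathbb M^+(\text{abort})+\mathbb M^-(\text{abort})+\mathrm{TV}(\mathbb M^+,\mathbb M^-).\tag{8}$$
We work under $\mathbb M^+$, the other case being symmetric. Errors and differences in unplayed epochs are set to zero.

*Success probabilities.* Let $\gamma_t=|s_t^+-s_t^-|$, and let $\bar\gamma_k$ be the maximum of $\|\gamma_t\|$ over epoch $k$. By (5), $\gamma_t=0$ in masking epochs. Since the entries of $d$ sum to zero, in steering epochs
$$\gamma_t\le C\big(\rho|b_t^+|+|\psi_t^+-\psi_t^-|\big).\tag{9}$$
In particular, $\bar\gamma_k\le CL\sigma_k$.

*Estimates.* For $k\ge1$, let $\epsilon^\pm$ be the average of $W_t^\pm-\mu^\pm$ over epoch $k$. Consider the difference of the two summands in slot $t$.

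Its conditional mean is $O(\gamma_t)$. Indeed, $W_t^+$ is unbiased, and $W_t^-$ would be unbiased if $B_t$ had mean $s_t^-(Y_t)$.

Its conditional second moment is $O(\rho+\gamma_t)$. To see this, note that $|\mu^+-\mu^-|+|r_t^+-r_t^-|=O(\rho+\gamma_t)$. Both values of $B_t$ have probability bounded away from zero, so the coupling fails with probability $O(\rho+\gamma_t)$. When it succeeds, the summands differ by $O(\rho+\gamma_t)$.

Separating the martingale part from the conditional means gives
$$\|\epsilon^+-\epsilon^-\|\le C\sigma_k\sqrt{\rho+\bar\gamma_k}+C\bar\gamma_k.\tag{10}$$
Also $\|\epsilon^+\|\le C\sigma_k$, so $\|\epsilon^-\|\le CL\sigma_k$. Both attackers therefore have estimation error $O_L(T^{-1/2})$ in every steering epoch.

For $1\le k\le L$, the attackers share $X_t$, $v$ and $z$. Hence $\|\hat N_t^+-\hat N_t^-\|=O_L(\sqrt T)$ and $\|\psi_t^+-\psi_t^-\|=O_L(T^{-3/4})$. Returning to (9) and (10), and using $L\rho\le C\sqrt\rho$, we obtain uniformly in $k\ge1$
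$$\bar\gamma_k\le(CL\rho+o_L(1))\sigma_k,\qquad\|\epsilon^+-\epsilon^-\|\le(C\sqrt\rho+o_L(1))\sigma_k.\tag{11}$$

*Aborts.* In the following epoch, $\ell^\pm=\nabla\ln r(\mu^\pm)\,\epsilon^\pm+O(|\epsilon^\pm|^2)$. The remainder also covers the projection, which acts only when $|\epsilon^\pm|$ exceeds a positive constant. By (11), every epoch $k<k_0$ has
$$\mathbf E|\ell^+-\ell^-|\le(C\sqrt\rho+o_L(1))\sigma_k.$$
In the first epoch, $|\ell^+-\ell^-|\le C\rho$. An abort at epoch $k$ has probability at most $C\,\mathbf E|\ell^+-\ell^-|/\Delta_k$. As $\sum_{k<k_0}\sigma_k/\Delta_k\le CL$, the total abort probability is at most $CL\sqrt\rho+o_L(1)$.

*Bits.* The chain rule gives $\mathrm{KL}(\mathbb M^+\|\mathbb M^-)\le C\sum_kn_k\bar\gamma_k^2$. Masking epochs contribute nothing. Epochs $1,\dots,L$ contribute at most $CL^3\rho^2+o_L(1)$. Epoch $0$ contributes at most $Cn_0L^2/T\le C/L$. Pinsker's inequality, (8) and $\rho=2^{-L/4}$ give both claims. ∎

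*Proof of Theorem 4.* For the lower bound, let the SU run Tsallis-INF on the rewards $Z_t(j)\mathbb 1[I_t\ne j]$. Its pseudo-regret against any adaptive adversary is at most $4\sqrt{KT}+1$ [14]. For every $\mu$, the $y(\mu)$-average of the channels' expected total rewards is at least $Tv(\mu)$. This proves the lower bound.

For the upper bound, fix a learning SU. We first compare the two worlds of one point $\bar\mu$, writing $\mathbf E^\pm$ for their expectations.

In both worlds, $H$ is the same function of the transcript before epoch $0$. By Cauchy–Schwarz and the two lemmas,
$$|\mathbf E^+H-\mathbf E^-H|\le\big(CL^{3/2}\rho^{1/4}+o_L(1)\big)\sqrt T.$$
On any one transcript, the two worlds' values of $N^{(0)}$ differ by a vector of length $2\rho n_0$. For large $L$ and $T$, the complete transcript laws overlap in mass at least $1/2$. Hence
$$\mathbf E^+|N^{(0)}|+\mathbf E^-|N^{(0)}|\ge\rho n_0.$$
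Combining these bounds,
$$\mathbf E^+\Gamma+\mathbf E^-\Gamma\le\rho\sqrt T\Big(-\frac1{2L^2}+CL^{3/2}\rho^{1/4}+C\rho+o_L(1)\Big)\le-\frac{\rho\sqrt T}{4L^2}.\tag{12}$$
The last step holds once $L$ is a sufficiently large constant and $T$ is large. We now fix this $L$.

It remains to choose the sign so that the two worlds receive equal weight. Let $f$ be the prior density in the coordinates $(y,v,\mu_{S^c})$. Choose a nonzero continuous function $\omega$ supported in $\frac12\mathcal Q$, with $0\le\omega\le\frac12\min_{\mathcal Q}f$. Define
$$a_\chi(\mu^\chi)=\omega(\bar\mu)/f(\mu^\chi)\qquad(\bar\mu\in\tfrac12\mathcal Q),$$
and set $a_\chi=0$ elsewhere. These functions are continuous, at most $1/2$, and supported in $\frac34\mathcal Q$.

The complete strategy first plays epoch $k_0$, which does not depend on $\chi$. Let $\tilde\mu$ be the unprojected average of $W_t$ over that epoch. The attacker continues Algorithm 2 with sign $\chi$ with probability $a_\chi(\tilde\mu)$. With the remaining probability it starts VOLA.

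We bound the expected excess over $Tv(\mu)$.

- The first epoch contributes $O(T^{0.4})$.
- The VOLA branch contributes at most $O(\ln T)$, by Theorem 1.
- If $\mu\notin\mathcal Q$, Azuma's inequality shows that a sign is chosen with probability at most $C\exp(-T^{0.4}/C)$. This contributes $o(1)$.
- If $\mu\in\mathcal Q$, Lemma 1 bounds the contribution of sign $\chi$ by
$$v(\mu)\,\mathbf E^{\mu,\chi}[a_\chi(\tilde\mu)\Gamma]=v(\mu)a_\chi(\mu)\,\mathbf E^{\mu,\chi}\Gamma+o(\sqrt T),$$
where $\mathbf E^{\mu,\chi}$ refers to Algorithm 2 with parameter $\mu$ and sign $\chi$. Here we used $\|\Gamma\|=O(\sqrt T)$ and the uniform convergence $\|a_\chi(\tilde\mu)-a_\chi(\mu)\|\to0$.

Integrate against $f$ and translate the coordinate $y$. The total excess is at most
$$\int\omega(\bar\mu)\,v(\bar\mu)\,\big(\mathbf E^+\Gamma+\mathbf E^-\Gamma\big)+o(\sqrt T),$$
where the integral is with respect to Lebesgue measure in the local coordinates. By (12) this is at most $-c\sqrt T$, uniformly over learning SUs. ∎

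## V. Performance Comparison

The table shows the optimal throughput minus the one-slot benchmark, for large $T$. All entries are analytical. The $\sqrt T$ entries are for fixed $K$, and the last column assumes a prior as in Theorem 4.

| Attacker | Informed SU, worst-case $\mu$ | Learning SU, prior average |
|---|---|---|
| AORO ($m=0$) | $+\Theta(\sqrt T)$ | within $\pm O(\sqrt T)$ |
| ABOA ($m\ge1$) | $+\Theta(K^{3/2}m^{-1}\ln T)$ | $-\Theta(\sqrt T)$ |

The upper-right entry follows from Theorem 2 and the Tsallis-INF argument. For comparison, the external-regret guarantees of [1] have orders $T^{2/3}$ and $\sqrt T$ in the two rows.

The second row matters for defense. Against an ABOA attacker, no single-channel learning rule avoids a loss of order $\sqrt T$. An SU that is told the PU statistics avoids it entirely by playing $y(\mu)$.

## VI. Conclusions and Future Work

For one SU and independent Bernoulli PU activity, one observation per slot lets the attacker secure the game value up to a logarithmic term, uniformly over all networks. With a different strategy, and under a prior as in Theorem 4, it also lets the attacker beat that value by order $\sqrt T$ against an SU that starts with the same knowledge.

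Several questions remain open. For AORO, our value-regret bounds differ by a factor of order $\sqrt K$, and we have not determined the sign of the two-learner correction. The constant in Theorem 4 is not optimized. It would also be useful to know whether sensing two channels at once removes the attacker's advantage, and how the results extend to Markovian PUs and several SUs.

## Appendix: Proof of Theorem 3

Let $\kappa=\lfloor K/2\rfloor\ge K/3$ and $\epsilon=1/(16K)$. Draw $u_1,\dots,u_\kappa$ independently with density $\epsilon^{-1}\cos^2(\pi u/(2\epsilon))$ on $[-\epsilon,\epsilon]$. This density has Fisher information $F_0=\pi^2/\epsilon^2$. Put
$$\mu_{2i-1}=\tfrac12+u_i,\qquad\mu_{2i}=\tfrac12-u_i,$$
and put $\mu_K=\frac12$ if $K$ is odd.

On this convex family,
$$\frac{K-1}{\sum_j1/\mu_j}\le\frac{K-1}{2K}<\min_j\mu_j.$$
So $S$ contains all channels, and $v$ equals the expression on the left. It is a multiple of the harmonic mean, hence concave. Also $v/(K-1)\ge1/(3K)$ and $y_j\ge15/(17K)$.

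Let $\mathcal H_t$ be the attacker's actions and observations before slot $t$, and let $\bar\mu_t=\mathbf E[\mu\mid\mathcal H_t]$. Define the informed SU recursively by drawing $Y_t$ from
$$h_t=y(\bar\mu_t)+(\mu-\bar\mu_t)/\sqrt K.$$
The entries of $h_t$ sum to one and are at least $3/(4K)$.

Given $\mathcal H_t$, the attacker's action is independent of $(\mu,Y_t)$. Let $r_j$ be the conditional probability that $j$ is not attacked, and let $p_t$ be that of no attack. Then $\sum_jr_j=K-1+p_t$ and $r_{2i-1}+r_{2i}\ge1$. Therefore
$$\mathbf E[B_t\mid\mathcal H_t]=\sum_jr_j\Big(\frac{v(\bar\mu_t)}{K-1}+\frac{\mathrm{Var}(\mu_j\mid\mathcal H_t)}{\sqrt K}\Big)\ge v(\bar\mu_t)+\frac{p_t}{3K}+\frac1{\sqrt K}\sum_i\mathrm{Var}(u_i\mid\mathcal H_t).\tag{13}$$
By concavity, $\mathbf Ev(\bar\mu_t)\ge\mathbf Ev(\mu)$.

We next bound the Fisher information about $u_i$ in one slot. Given $\mathcal H_t$, the vector $\bar\mu_t$ is fixed. Let $o_i=|O_t\cap\{2i-1,2i\}|$.

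- The observed PU states contribute at most $4.1\,o_i$.
- Given those states, the SU is either seen on an idle observed channel or not seen. Each outcome has probability at least $3/(4K)$, because $|O_t|\le K-1$. At most $2o_i$ of these probabilities depend on $u_i$, each with derivative at most $K^{-1/2}$ in absolute value. They contribute at most $8o_i/3$.

Summed over $i$, the information per slot is at most $7|O_t|$.

We use the van Trees inequality [15]. For the prior above and a smooth likelihood with Fisher information $F$, every estimator has Bayes mean squared error at least $1/(F_0+\mathbf EF)$. Apply it to each $u_i$ conditionally on the others, and then use Jensen's inequality. With $M_t=\mathbf E\sum_{\tau<t}|O_\tau|$, this gives
$$\sum_i\mathbf E\,\mathrm{Var}(u_i\mid\mathcal H_t)\ge\frac{\kappa^2}{\kappa F_0+7M_t}.\tag{14}$$

For ABOA, $M_t\le m(t-1)$. Summing (13) and using (14),
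$$R_T\ge\frac{\kappa^2}{7m\sqrt K}\ln\Big(1+\frac{7mT}{\kappa F_0}\Big)\ge\frac{K^{3/2}}{63m}\ln T-C_K.$$

For AORO, $M_t\le M:=\mathbf E\sum_\tau p_\tau$. By the arithmetic–geometric mean inequality,
$$R_T\ge\frac M{3K}+\frac{\kappa^2T}{\sqrt K(\kappa F_0+7M)}\ge2\sqrt{\frac{\kappa^2T}{21K^{3/2}}}-\frac{\kappa F_0}{21K}\ge\frac{K^{1/4}}7\sqrt T-C_K.\qquad∎$$
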